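# Random polystochastic arrays: how far Sinkhorn scaling can reach the flat measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cappellini, Sommers, Bruzda and Życzkowski proposed to approximate the flat measure on bistochastic matrices by Sinkhorn scaling of independent Dirichlet columns. We determine how far this method extends to arrays with $d\ge3$ indices and equal line sums, for fixed $d$ and side $N\to\infty$. Errors are measured in total variation. Dirichlet columns with a common parameter can be asymptotically exact only for $d=3$. Their least error tends to approximately $0.981$ for $d=4$, and to $1$ for $d\ge5$. An explicit correction of the law of the entries makes the method asymptotically exact up to $d=5$. No ensemble with independent columns goes further: the least error among all of them tends to $2\Phi(\sqrt{15}/4)-1\approx0.667$ for $d=6$, and to $1$ for $d\ge7$.

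## 1. Introduction

A non-negative $N\times\dots\times N$ array with $d$ indices is *polystochastic* if each line, obtained by fixing all indices but one, sums to one. For $d=2$ these arrays form the Birkhoff polytope. For $d=3$ they form a polytope whose integer points are the Latin squares. Its vertices are studied in [4, 5] and its volume is estimated in [6].

A simple way to draw a point of such a polytope is to start from independent random columns and normalize the lines in turn [2, 3]. For matrices, Cappellini, Sommers, Bruzda and Życzkowski [1] computed the resulting density. They found a Dirichlet parameter $s^\star=1-N^{-2}+O(N^{-4})$ which makes it flat to second order at the center. They showed that third order is out of reach for Dirichlet columns, and argued that the output approaches the flat measure for large $N$.

The same ensemble appears in [8]. Concentration and limit theorems for scaled random matrices are proved in [9, 10]. Chatterjee, Diaconis and Sly [7] showed that submatrices of side $O(\sqrt N/\log N)$ of a flat bistochastic matrix are close to independent exponentials. We know of no comparison in total variation between a scaled random array and the flat measure for $d\ge 3$.

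The aim here is to find the exact range of the method. The table gives the limit of the least possible error.

| Input ensemble | $d=3$ | $d=4$ | $d=5$ | $d=6$ | $d\ge7$ |
|---|---|---|---|---|---|
| Dirichlet columns, common parameter | $0$ | $\approx0.981$ | $1$ | $1$ | $1$ |
| Arbitrary independent columns | $0$ | $0$ | $0$ | $\approx0.667$ | $1$ |

We start from the density formula of [1], but expand it around a typical point of the polytope instead of the center. The formula is a Laplace integral with about $dN^{d-1}$ variables and a large parameter of only $N$. Formal expansions of high-dimensional integrals of this kind are discussed in [11]. We control the error by integration by parts and by Klartag's Poincaré inequality [12].

Section 2 states the results and Section 3 analyzes the density. Section 4 treats the corrected ensemble and the Dirichlet ensemble. Section 5 proves the lower bound for all independent columns. The estimates behind the expansion are in Appendices A and B.

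## 2. How to generate a polystochastic array?

### 2.1 The algorithm

Arrays are functions of the *cells* $a\in[N]^d$, and products of arrays are taken entrywise. *Columns* are lines in direction $1$. A *plane* is an $N\times N$ matrix obtained by fixing $d-2$ indices.

Let $E_k$ average an array along direction $k$, and let $E_J=\prod_{k\in J}E_k$. The orthogonal projections
$$\Pi=\prod_{k=1}^d(I-E_k),\qquad H=I-\Pi=\sum_{J\ne\emptyset}(-1)^{|J|+1}E_J$$
have ranges $K$, the arrays with zero line sums, and $R$, the span of the indicators of lines. We rescale the polytope so that all line *means* are one:
$$\mathcal P=\{x\ge0:\ \xi:=x-1\in K\}.$$
Its flat probability measure is denoted by $\mu$.

> **Algorithm (normalization of lines).**
> 1) Take a positive array $y$.
> 2) For $k=1,\dots,d$, divide each line in direction $k$ by its mean.
> 3) Repeat step 2 and output the limit $x$.

The limit exists, and it is the unique $x\in\mathcal P$ such that $y=xe^u$ for some $u\in R$ [3].

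A *box* $B$ is a product of $d$ subsets of $[N]$. Let $\Pi_B$ be the analogue of $\Pi$ on $B$, and call $z_B=\Pi_B(\log y|_B)$ the *shape* of $y$ in $B$. Since $\Pi_B(u|_B)=0$ for $u\in R$, **every shape is a function of the output $x$.**

### 2.2 Results

The *error* of a random positive array is the total variation distance between its output and $\mu$. Let $\Phi$ be the standard normal distribution function, and put
$$\Psi(\sigma^2)=2\Phi(\sigma/2)-1=\tfrac12\,\mathbb E\big|e^{\sigma Z-\sigma^2/2}-1\big|,\qquad Z\sim\mathcal N(0,1).$$

**Theorem 1.** *Let $D_d(N,s)$ be the error for independent symmetric Dirichlet columns with common parameter $s>0$.*

*(a) If $s=1+O(N^{-2})$, then $D_3(N,s)=O(N^{-1/2})$.*

*(b) If $N^2(s-1)\to t\in\mathbb R$, then $D_4(N,s)\to\Psi\big(36+6t+(\pi^2/6-1)t^2\big)$. If $N^2|s-1|\to\infty$, then $D_4(N,s)\to1$. Hence $\inf_sD_4(N,s)\to\Psi\big(36-54/(\pi^2-6)\big)$.*

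*(c) For $d\ge5$, $\inf_sD_d(N,s)\to1$.*

The corrected ensemble $\gamma$ has independent entries with density
$$f(t)\propto e^{-t+\theta(t)},\qquad \theta(t)=\frac\kappa2\min(t,\sqrt N)^2,\qquad\kappa=\frac{d(d-1)}{2N^2}.\tag{1}$$

**Theorem 2.** *Let $\Delta_d(N)$ be the infimum of the error over all random positive arrays with independent columns, not necessarily identically distributed.*

*(a) For $d=3,4,5$ and every $\varepsilon>0$, the error of $\gamma$ is $O(N^{d/2-3+\varepsilon})$.*

*(b) $\Delta_6(N)\to\Psi(15/4)$. This limit is attained with independent, identically distributed entries.*

*(c) For $d\ge7$, $\Delta_d(N)\to1$.*

Part (a) is a special case of a description of the flat measure which holds for every $d\ge3$.

**Theorem 3.** *There is a random positive array $y$ whose output has law exactly $\mu$, with the following property. For every $\varepsilon>0$ and every set $S$ of cells, the entries $(y_a)_{a\in S}$ are within total variation distance $C_{d,\varepsilon}|S|^{1/2}N^{-3+\varepsilon}$ of independent variables with density $f$.*

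### 2.3 Conventions

Fix $\delta>0$, small in terms of $d$. We write $\tilde O(b)$ for a quantity bounded by $C_{d,\delta}N^{C_d\delta}b$. The letter $c$ denotes deterministic numbers of size $\tilde O(1)$. They may depend on $N$ and change at each occurrence, but they do not depend on the cell.

A quantity is *negligible* if it is $O(N^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

Suppose the $y_a$ are independent, with densities between two constant multiples of $e^{-t}$. Then
$$\operatorname{Var}F\le C\,\mathbb E\sum_a(\partial_aF)^2,\qquad \operatorname{Var}F\le C\,\mathbb E\sum_a(y_a\partial_aF)^2,\qquad \operatorname{Ent}F^2\le C\,\mathbb E\sum_ay_a(\partial_aF)^2.\tag{2}$$
For one exponential variable, the first two are the Poincaré inequalities of the log-concave variables $y$ and $\log y$. The third is the Gaussian logarithmic Sobolev inequality, since $y$ is the squared modulus of a complex Gaussian. All three are stable under bounded perturbation and tensorization [13].

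## 3. Probability measures in the polytope

### 3.1 The induced density

Let $X$ and $\Xi$ be the operators of multiplication by $x$ and $\xi$. The map $(x,u)\mapsto xe^u$ has differential $e^u(dx+X\,du)$. Its Jacobian is therefore $e^{\sum_a u_a}\det(HXH|_R)$.

Put $\varphi(t)=e^t-1-t$. Since $\sum_a u_a=\sum_a x_au_a$, the output of $\gamma$ has density
$$p(x)\propto\det(HXH|_R)\int_R\exp\Big(-\sum_a\big[x_a\varphi(u_a)-\theta(x_ae^{u_a})\big]\Big)\,du.\tag{3}$$
This is the formula of [1], written for arrays. We write $\langle\cdot\rangle$ for the average over $u$ with the weight in (3), that is, for the conditional expectation given $x$.

Let $G$ be the inverse of $HXH$ on $R$, extended by zero on $K$. Put $T=GX$, and note that $T$ is the identity on $R$. Differentiating (3) in a direction $v\in K$ gives
$$\partial_v\log p=\sum_av_aq_a,\qquad q_a=G_{aa}-\langle\varphi(u_a)\rangle+\langle e^{u_a}\theta'(y_a)\rangle.\tag{4}$$

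### 3.2 Expansion around a typical point

Define
$$\|\xi\|_*=\max\Big(N^{-\delta}\|\xi\|_\infty,\ N^{-1/2-\delta}\max_M\|M\|_{\rm op}\Big),$$
where $M$ runs over the planes of $\xi$. Let $\mathcal G$ be the convex set $\{x\in\mathcal P:\|\xi\|_*\le1\}$. Finally, let
$$\Lambda_a(\xi)=\sum_{M\ni a}(MM^{\mathsf T}M)_a,$$
summed over the $\binom d2$ planes through $a$.

**Proposition 4.** *There is a polynomial $P$ of degree at most two, with coefficients $\tilde O(1)$, such that w.o.p. under $\mu$, after subtracting an element of $R$ from $q$,*
$$q_a=-N^{-4}\Lambda_a(\xi)+N^{-3}P(\xi_a)+\tilde O(N^{-7/2})\quad\text{for all }a.$$

The proof is in Appendix B. The value of $\kappa$ in (1) is chosen to cancel a term of order $N^{-2}$.

### 3.3 Lifting the flat measure

Draw $x$ from $\mu$, draw $u$ from $\langle\cdot\rangle$, and let $\tilde\mu$ be the law of $y=xe^u$. Its output is exactly flat, and
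$$\rho_0:=\frac{d\tilde\mu}{d\gamma}\propto\frac1{p(x(y))}.$$

A *rectangle* is the set of four cells of a $2\times2$ submatrix of a plane.

**Proposition 5.** *There are a density $f'(t)=(1+O(1/N))e^{-t}$, with product measure $\gamma'$, and a law $\nu$ at negligible distance from $\tilde\mu$, with the following properties. Put $\eta_a=y_a-\mathbb E_{\gamma'}y_a$ and*
$$W=N^{-4}\sum_{\text{rectangles }r}\ \prod_{a\in r}\eta_a .$$
*The densities $\rho=d\nu/d\gamma$ and $\rho'=d\nu/d\gamma'$ have bounded Lipschitz square roots. Almost surely under $\nu$, $y_a=\tilde O(1)$ and $\partial_aW=\tilde O(N^{-5/2})$. In the norm of $L^2(\nu)$,*
$$\partial_a\log\rho=\tilde O(N^{-3}),\qquad\partial_a\log\rho'=\tilde O(N^{-3}),\qquad\partial_a\log\rho'-\partial_aW=\tilde O(N^{-7/2}).\tag{5}$$

*Proof.* We first remove atypical arrays. Let $\omega$ equal $1$ on $[0,\frac12]$, vanish on $[1,\infty)$, and be linear in between. Put
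$$\chi(y)=\omega(\|\xi\|_*)\ \omega\big(N^{1/2-\delta}\max_k\|E_ky-1\|_\infty\big),\qquad \nu\propto\chi^2\tilde\mu .$$
By Lemmas A1 and A3, $\chi=1$ w.o.p. under $\tilde\mu$. Wherever $\chi>0$, we have $x\in\mathcal G$ and $\|u\|_\infty=\tilde O(N^{-1/2})$.

Inverting the differential in Section 3.1 gives $dx=(I-XG)e^{-u}dy$. Hence
$$\nabla\log\rho_0=-e^{-u}(I-T)q.\tag{6}$$
By Lemmas A2 and A3, both $\nabla\chi$ and (6) are bounded by a power of $N$ where $\chi>0$. Also $\log p$ is bounded on $\mathcal G$, since its gradient is. Thus $\sqrt\rho$ is bounded and Lipschitz. Moreover $\mathbb E_\nu|\nabla\log\chi|^2\le2\,\mathbb E_{\tilde\mu}|\nabla\chi|^2$ is negligible. So it suffices to evaluate (6) w.o.p.

The map $x\mapsto\Lambda(\xi)$ is $\tilde O(N)$-Lipschitz from $\mathcal G$ to $\ell^2$, and $\sum_a\Lambda_a=0$. Lemma A1 then gives $\Lambda_a=\tilde O(N)$ w.o.p. Hence $w=\Lambda/N-P(\xi)$ agrees w.o.p. with its entrywise truncation $\bar w$ at a level $\tilde O(1)$.

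By Lemma A2(b), $(T\bar w)_a$ is $\tilde O(N^{-1/2})$-Lipschitz on $\mathcal G$. So $(Tw)_a=c+\tilde O(N^{-1/2})$ w.o.p. The operator $I-T$ annihilates $R$, and therefore Proposition 4 gives
$$\partial_a\log\rho_0=N^{-4}\Lambda_a(\xi)-N^{-3}\big(P(y_a-1)+c\big)+\tilde O(N^{-7/2}).\tag{7}$$
This proves the first bound in (5).

Now let $\eta=y-m$ for any number $m=1+O(1/N)$. Where $\chi>0$ we have $\|\eta-\xi\|_\infty=\tilde O(N^{-1/2})$, so the planes of $\eta$ have operator norm $\tilde O(N^{1/2})$. It follows that $\Lambda_a(\eta)=\tilde O(N^{3/2})$ and
$$\|\Lambda(\eta)-\Lambda(\xi)\|_2\le\tilde O(N)\,\|\eta-\xi\|_2 .$$
By symmetry between cells, $\Lambda_a(\eta)-\Lambda_a(\xi)=\tilde O(N^{1/2})$ in $L^2(\nu)$.

The difference $\Lambda_a(\eta)-N^4\partial_aW$ comes from degenerate rectangles. Each plane contributes $\eta_a$ times the sums of $\eta_b^2$ over two lines, minus $\eta_a^3$. This is always $\tilde O(N)$, and by Lemma A1 it equals $cN(y_a-1)+\tilde O(N^{1/2})$ w.o.p. Therefore, in $L^2(\nu)$,
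$$\partial_a\log\rho=\partial_aW+N^{-3}Q(y_a)+\tilde O(N^{-7/2}).$$
Here $Q$ has degree at most two and coefficients $\tilde O(1)$, and it does not depend on $m$. It remains to take
$$f'(t)\propto f(t)\exp\Big(N^{-3}\int_0^{\min(t,\sqrt N)}Q\Big)$$
and to let $m$ be its mean. ∎

## 4. In search of the flat measure

### 4.1 The corrected ensemble

*Proof of Theorems 3 and 2(a).* Let $\rho_S=\mathbb E_\gamma[\rho\mid y_S]$. For $a\in S$,
$$\partial_a\log\rho_S=\mathbb E_\nu[\partial_a\log\rho\mid y_S].\tag{8}$$
By the Cauchy–Schwarz inequality, (2) and (5),
$$d_{TV}(\nu_S,\gamma_S)^2\le1-(\mathbb E_\gamma\sqrt{\rho_S})^2=\operatorname{Var}_\gamma\sqrt{\rho_S}=\tilde O(|S|N^{-6}).\tag{9}$$
The law $\tilde\mu$ does not depend on $\delta$, and $\delta$ is arbitrarily small. This proves Theorem 3. Taking all cells for $S$ proves Theorem 2(a). ∎

The same argument gives (9) with $\gamma'$ in place of $\gamma$.

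### 4.2 Statistics which survive the scaling

**Lemma 6.** *Let the entries in a box $B$ be independent, with a common density as in (2). Let the shortest side $m$ of $B$ be large. Let $F=F_1+\dots+F_r$, where the $F_i$ depend on disjoint sets of at most two cells and are polynomials in the $y_a$ and $\log y_a$, of bounded degree and with bounded coefficients. Assume that $r=1$, or that $\mathbb E[y_a\partial_aF]=0$ for all $a$. Then*
$$\mathbb E\big(F-\mathbb E[F\mid z_B]\big)^2=O(r/m).$$

*Proof.* Regard $F$ as a function of $\zeta=\log y$. Put $H_B=I-\Pi_B$ and $\hat\zeta=z_B+\mathbb E\zeta$. The rows of $H_B$ have squared norm at most $d/m$. So the entries of $\hat\zeta-\zeta=-H_B(\zeta-\mathbb E\zeta)$ have $L^j$ norm $O(m^{-1/2})$ and bounded exponential moments of order $j$, for each fixed $j$.

By the second inequality in (2),
$$\operatorname{Var}\big(F(\hat\zeta)-F(\zeta)\big)\le C\,\mathbb E|\nabla F(\hat\zeta)-\nabla F(\zeta)|^2+C\,\mathbb E|H_B\nabla F(\zeta)|^2 .$$
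The first expectation is $O(r/m)$. By the hypothesis, the second equals $\sum_i\mathbb E|H_B\nabla F_i|^2=O(r/m)$. Finally, $F(\hat\zeta)$ is a function of $z_B$. ∎

### 4.3 The Dirichlet ensemble

*Proof of Theorem 1.* Dirichlet columns give the same output as independent gamma entries of shape $s$.

*The case $d=3$.* For $s=1+O(N^{-2})$, the squared Hellinger distance between the gamma density and $f$ is $O(N^{-4})$. There are $N^3$ entries, so (a) follows from Theorem 2(a).

*The case $d=4$ with $N^2(s-1)\to t$.* By Theorem 2(a), we may replace $\mu$ by the output of $\gamma$. Divide the entries of $\gamma$ by $1+12/N^2$ and the gamma entries by $s$. This changes neither output.

Let $L_1,L_2$ be the densities of these two arrays with respect to independent standard exponentials. Taylor expansion (local asymptotic normality [17, Ch. 7]) gives, in probability,
$$\log L_i=N^{-2}\sum_a\big(h_i(y_a)-\mathbb Eh_i\big)-\tfrac12\operatorname{Var}h_i+o(1),$$
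where $h_1(y)=3(y^2-4y)$ and $h_2(y)=t(\log y-y)$. The $L_i$ converge in law to log-normal variables of mean one, so they are uniformly integrable.

Since $\mathbb E[yh_i'(y)]=0$, Lemma 6 gives $\mathbb E\big|L_i-\mathbb E[L_i\mid x]\big|\to0$. The distance between the outputs is therefore
$$\tfrac12\mathbb E|L_1-L_2|+o(1)\to\Psi\big(\operatorname{Var}(h_1-h_2)\big).$$
The variances of $y^2-4y$ and $\log y-y$ are $4$ and $\pi^2/6-1$, and their covariance is $-1$. This gives the stated formula.

*The remaining cases.* Let $S$ be a cube of side $N$ if $d=4$, and of side $\lfloor N^{5/d}\rfloor$ if $d\ge5$. By Theorem 3, it suffices to distinguish gamma entries from $\gamma$ by means of $z=z_S$. For independent identically distributed entries, the statistics
$$\hat k_j=\sum_az_a^j\Big/\sum_{a,b}(\Pi_S)_{ab}^j\qquad(j=2,3)$$
are unbiased estimates of the cumulants $k_j$ of $\log y$.

For gamma entries, $(k_2,k_3)=(\psi'(s),\psi''(s))$, where $\psi$ is the digamma function. For the density $f$ we have
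$$\log\mathbb E y^\tau=\log\Gamma(1+\tau)+\tfrac\kappa2(\tau^2+3\tau)+O(N^{-4})$$
for small complex $\tau$. Hence $(k_2,k_3)=(\psi'(1)+\kappa,\ \psi''(1))+O(N^{-4})$.

The Poincaré inequality for $\log y$ gives $\operatorname{Var}\hat k_j=O(1/|S|)$, both under $\gamma$ and for $s$ near $1$. For every $s$, the variance formula for a quadratic form and the bound $\psi'''\le6(\psi')^2$ give $\operatorname{Var}\hat k_2\le C\psi'(s)^2/|S|$.

If $N^2|s-1|\to\infty$, then $\hat k_2$ separates the two laws by Chebyshev's inequality. If $d\ge5$ and $N^2(s-1)$ is bounded, the two pairs of cumulants differ by at least a constant times $N^{-2}$, because $\psi'''(1)\neq0$. This is much larger than $|S|^{-1/2}\sim N^{-5/2}$, so the laws are again separated. Passing to subsequences completes (b) and (c). ∎

## 5. The barrier at six indices

Let $d\ge6$. Choose a box $S$ as follows.

- For $d=6$, let $S=[N]^6$ and $\sigma^2=15/4$.
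- For $d\ge7$, fix any $\sigma>0$. Let $S=[N]^2\times[m]^{d-2}$, with $m=\lfloor(4\sigma^2N^4)^{1/(d-2)}\rfloor=o(N)$.

In both cases $|S|=O(N^6)$, all sides tend to infinity, and $S$ contains $(\sigma^2+o(1))N^8$ rectangles. Let $W_S$ be the part of $W$ coming from these rectangles, and let $\varrho=\mathbb E_{\gamma'}[\rho'\mid y_S]$. In this section, unmarked expectations are taken under $\gamma'$.

### 5.1 The limiting density

We use the cumulant method of Janson [15].

**Lemma 7.** *Consider independent centered variables with uniformly bounded moments of each order. Take $O(N^8)$ distinct products of four distinct variables, each variable occurring in $O(N^2)$ products. For any linear combination with coefficients $O(N^{-4})$, every cumulant of order $j\ge3$ tends to zero.*

*Proof.* Only $j$-tuples of products connected through shared variables contribute. There are $O(N^{8+2(j-1)})$ of these, which gives $O(N^{6-2j})$ and settles $j\ge4$. For $j=3$, every variable must occur at least twice. Then the first two products overlap and leave $O(1)$ choices for the third, which gives $O(N^{-2})$. ∎

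In particular, $W_S$ converges in law to $\mathcal N(0,\sigma^2)$.

**Proposition 8.** *Under $\gamma'$, the densities $\varrho$ are uniformly integrable, and $\varrho-e^{W_S-\sigma^2/2}\to0$ in probability.*

*Proof. Step 1: the gradient.* Let $h$ be the density, relative to $f'$, of $y_b$ under $\nu$ given all the other entries. By (2), $\|\sqrt h-1\|^2_{L^2(f')}$ is at most a constant times the conditional mean of $(\partial_b\log\rho')^2$. The conditional mean of $\eta_b$ equals $\int\eta_b(\sqrt h-1)(\sqrt h+1)f'$. By (5), it is $\tilde O(N^{-3})$ in $L^2(\nu)$.

For $a\in S$, the difference $\partial_aW-\partial_aW_S$ consists of $O(N^2)$ terms, each containing some $\eta_b$ with $b\notin S$. Its conditional mean given $y_S$ is therefore $\tilde O(N^{-5})$ in $L^2(\nu)$. By (5) and the analogue of (8),
$$\mathbb E_\nu|\nabla\log\varrho-\nabla W_S|^2=\tilde O(N^{-1}).\tag{10}$$

*Step 2: uniform integrability.* The function $y_a(\partial_aW)^2$ depends on $O(N^2)$ entries and has mean $O(N^{-6})$ under $\gamma'$. Under $\nu$ it is bounded by $\tilde O(N^{-5})$. By (9), its mean under $\nu$ is at most $O(N^{-6})+\tilde O(N^{-7})=O(N^{-6})$.

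The third inequality in (2), together with (5) and (8), now gives $\mathbb E[\varrho\log\varrho]=O(1)$. So $\varrho$ is uniformly integrable.

*Step 3: identification.* Let $\epsilon=N^{-1/2}$ and $F=\log(\varrho+\epsilon)$. Since $\varrho^2/(\varrho+\epsilon)^2\le\varrho/\epsilon$, (10) implies
$$\mathbb E\Big|\nabla F-\frac{\varrho}{\varrho+\epsilon}\nabla W_S\Big|^2\to0.\tag{11}$$
The corner opposite to $a$ belongs to only one rectangle through $a$. Hence $\mathbb E(\partial_aW_S)^4=O(N^{-12})$, and so $\mathbb E|\nabla W_S|^4=O(1)$. By (2) and (11), $\operatorname{Var}F=O(1)$.

Uniform integrability and $\mathbb E\varrho=1$ give a constant $C$ such that $\frac12\le\varrho\le C$ with probability bounded below. Thus $\mathbb EF$ is bounded, $F$ is tight, and $\varrho/(\varrho+\epsilon)\to1$ in probability.

Now (11) and (2) give $\operatorname{Var}(F-W_S)\to0$. Since $\varrho$ is uniformly integrable with mean one, $\mathbb EF\to-\sigma^2/2$. ∎

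Consequently
$$\tfrac12\mathbb E|\varrho-1|=1-\mathbb E\min(\varrho,1)\to\Psi(\sigma^2).\tag{12}$$
For $d=6$ this bounds the error of $\gamma'$, and proves the upper bound in Theorem 2(b).

### 5.2 Arbitrary independent columns

Fix an integer $k$. Cut each side of $S$ except the first into $k$ nearly equal intervals. This divides $S$ into $k^{d-1}$ boxes $B$, each a union of columns. Let $z=(z_B)$ be the collection of their shapes.

Let $W'$ be the part of $W_S$ coming from rectangles which do not lie in a single box. Every rectangle extends in a direction that has been cut, so
$$\mathbb E(W_S-W')^2\le\sigma^2/k+o(1).\tag{13}$$

The next lemma says that $W'$ is nearly determined by the shapes together, but is nearly independent of separate statistics of the boxes.

**Lemma 9.** *(a) $\mathbb E\big(W'-\mathbb E[W'\mid z]\big)^2\to0$.*

*(b) For each real $t$, uniformly over functions $h_B(y_B)$ with $|h_B|\le1$,*
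$$\mathbb E\Big[e^{itW'}\prod_Bh_B\Big]-\mathbb Ee^{itW'}\prod_B\mathbb Eh_B\to0 .$$

*Proof.* (a) Fix $B$. A rectangle of $W'$ meets $B$ in at most two cells. Write the part of $W'$ involving $y_B$ as $N^{-4}\sum_iF^{(i)}M_i$, where the $M_i$ are distinct monomials in the $\eta_b$ with $b\notin B$.

Each $F^{(i)}$ is either a single $\eta_a$ or a sum of products $\eta_a\eta_b$ over disjoint pairs. So Lemma 6 applies to it. The $M_i$ are orthogonal and independent of $y_B$, and there are $O(N^8)$ rectangles. Hence conditioning on $z_B$ and on the entries outside $B$ changes $W'$ by $o(1)$ in $L^2$. These conditional expectations commute as $B$ varies, and their product is $\mathbb E[\,\cdot\mid z]$.

(b) Order the boxes. Write $W'=\sum_jU_j$, where $U_j$ collects the rectangles whose first box is $B_j$. Regard $\mathcal K=e^{itU_j}-\mathbb Ee^{itU_j}$ as a function of two arguments: the entries of $B_j$, and the entries of the later boxes.

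Take two independent copies of each argument. Two applications of the Cauchy–Schwarz inequality, as in the theory of quasi-random graphs [16], give
$$|\mathbb E[\mathcal K hh']|^4\le\mathbb E\big[\mathcal K_{11}\overline{\mathcal K_{12}}\,\overline{\mathcal K_{21}}\,\mathcal K_{22}\big]$$
for all functions $h,h'$ of the respective arguments which are bounded by one.

The four copies of $U_j$ are uncorrelated, because every monomial involves both arguments. By Lemma 7, every subsequential limit of their joint law is Gaussian, and so it has independent coordinates. The right side therefore tends to zero.

Removing the boxes one at a time gives
$$\mathbb E\Big[e^{itW'}\prod_Bh_B\Big]=\prod_j\mathbb Ee^{itU_j}\prod_B\mathbb Eh_B+o(1).$$
Comparison with the case $h_B=1$ proves (b). ∎

*Proof of the lower bounds in Theorem 2.* Take any sequence of ensembles with independent columns. In each of them the shapes $z_B$ are independent. Let $g_B$ be the density of the absolutely continuous part of the law of $z_B$, relative to its law under $\gamma'$. Put $g=\prod_Bg_B$, so that $\mathbb Eg\le1$. Since $z$ is a function of the output,
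$$1-\text{error}\le\mathbb E\min\big(\mathbb E[\varrho\mid z],\,g\big)+o(1).\tag{14}$$

Fix $\varepsilon>0$ and put $L=\min(e^{W'-\sigma^2/2},C)$. By Proposition 8 and (13), we can choose $C$ and then $k$ so that $\mathbb E|\varrho-L|\le\varepsilon+o(1)$. By Lemma 9(a), $\mathbb E\big|L-\mathbb E[L\mid z]\big|\to0$. So the right side of (14) is at most $\mathbb E\min(L,g)+\varepsilon+o(1)$.

The variables $g_B$ are tight, since their means are at most one. Apply Lemma 9(b) with $h_B=e^{it_Bg_B}$. It shows that $W'$ and the vector $(g_B)$ are independent in every subsequential limit. The function $\min(L,g)$ is bounded and continuous in these variables, and it is concave and non-decreasing in $g$. Jensen's inequality gives
$$\mathbb E\min(L,g)\le\mathbb E\min(L,1)+o(1)\le\mathbb E\min(\varrho,1)+\varepsilon+o(1).$$
By (12), the error is at least $\Psi(\sigma^2)-2\varepsilon-o(1)$. For $d=6$ this completes (b). For $d\ge7$, letting $\sigma\to\infty$ gives (c). ∎

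## 6. Concluding remarks

Both thresholds come from the determinant in (3). Its logarithm contains a term of the form $N^{-2}\sum_a\xi_a^2$, which becomes visible at $d=4$. The correction (1) cancels this term, while no common Dirichlet parameter does. The logarithm also contains the sum over rectangles, which becomes visible at $d=6$ and which independent columns cannot reproduce.

The lower bound uses only shapes inside a box of $O(N^6)$ cells. So for $d\ge6$, Theorem 3 has the right range: any $N^{6-\varepsilon}$ entries of an exactly flat ensemble can be nearly independent, but the entries of the box $S$ cannot.

We have not shown that the rates in Theorems 1(a) and 2(a) are sharp. Dirichlet ensembles whose parameter varies between columns are covered by Theorem 2, but not by Theorem 1.

## Appendix A

This appendix collects estimates for typical points of the polytope. Lipschitz constants refer to the Euclidean norm on $\mathcal G$.

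**Lemma A1.** *Under $\mu$, $\|\xi\|_*<\frac12$ w.o.p. Every $L$-Lipschitz function on $\mathcal G$ is w.o.p. within $\tilde O(L)$ of a constant. Functions related by a symmetry of $\mathcal P$ have the same constant.*

Here the symmetries are the permutations of each index and of the directions.

*Proof.* Klartag [12, Theorem 1.2 and (1.4)] proved that an isotropic log-concave measure in dimension $n\ge2$ has Poincaré constant $O(\log n)$. The group $S_N^d$ acts irreducibly on $K$, so the covariance of $\mu$ is a multiple of $\Pi$. The multiple is bounded, because $x_a$ is non-negative and log-concave with mean one.

Thus $\mu$ has Poincaré constant $O(\log N)$. This implies exponential concentration of $L$-Lipschitz functions at scale $L\sqrt{\log N}$ [13]. Lipschitz functions extend from $\mathcal G$ to $\mathcal P$, and $\mathbb E\xi_a=0$. So it only remains to show that $\mathbb E\|M\|_{\rm op}=O(N^{(1+\delta)/2})$ for a plane $M$ of $\xi$.

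Let $M_j=MM^{\mathsf T}M\cdots$ have $j$ factors, and put $\tau_j=\|M_j\|_{HS}^2$ and $\tau_0=N$. Chebyshev's sum inequality for the singular values gives $\tau_i\tau_l\le N\tau_{i+l}$. Applying the Poincaré inequality to every entry of $M_j$ gives
$$\mathbb E\tau_j\le\|\mathbb EM_j\|_{HS}^2+Cj\log N\sum_{i<j}\mathbb E[\tau_i\tau_{j-1-i}]\le\|\mathbb EM_j\|_{HS}^2+Cj^2N\log N\ \mathbb E\tau_{j-1}.$$
By symmetry and the zero line sums, $\mathbb EM_j=0$ for odd $j$, and $\|\mathbb EM_j\|^2_{HS}=(\mathbb E\tau_{j/2})^2/(N-1)$ for even $j$. Induction gives $\mathbb E\tau_j\le C_jN^{j+1}\log^jN$. Since $\|M\|_{\rm op}^{2j}\le\tau_j$, a large $j$ finishes the proof. ∎

Put $A=H\Xi H$ and $A_{\ge j}=\sum_{i\ge j}(-A)^i$.

**Lemma A2.** *On $\mathcal G$ we have $G=H+A_{\ge1}$, and the following hold.*

*(a) For $1\le j\le4$, the entries of $A_{\ge j}$ are $\tilde O(N^{-1-j/2})$, with Lipschitz constants $\tilde O(N^{-3/2-j/2})$.*

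*(b) We have $G_{ab}=\tilde O(N^{-1})$ and $\|G\|_{\infty\to\infty},\|T\|_{\infty\to\infty}=\tilde O(1)$. The rows of $T$ have Euclidean norm $\tilde O(N^{-1/2})$. For unit $v\in K$, $\|\partial_vT\|_{\infty\to\infty}=\tilde O(N^{-1/2})$.*

*(c) We have $A_{aa}=\lambda\xi_a$, with $\lambda=d(d-1)N^{-2}+O(N^{-3})$. Under $\mu$, w.o.p.,*
$$G_{ab}=\begin{cases}cN^{-1}-\lambda\xi_a+\tilde O(N^{-5/2}),&a=b,\\ N^{-1}+cN^{-2}+cN^{-2}(\xi_a+\xi_b)+\tilde O(N^{-5/2}),&a\ne b\text{ on a common line},\\ \tilde O(N^{-2}),&\text{otherwise.}\end{cases}$$

*Proof.* Let $V$ be multiplication by $v\in K$. Then $E_kVE_k=0$, so
$$E_JVE_{J'}=0\quad\text{if }J\cap J'\ne\emptyset.\tag{15}$$
For $k\ne l$, the operator $E_kVE_l$ is block diagonal over the planes in directions $k,l$. The non-zero singular values of a block are those of the corresponding plane of $v$, divided by $N$. Therefore
$$\|A\|_{\rm op}=\tilde O(N^{-1/2}),\qquad\|\partial_vA\|_{\rm op}=\|HVH\|_{\rm op}\le C\|v\|_2/N .$$
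The rows of $H$ have squared norm at most $d/N$. The Neumann series for $G$ and part (a) follow.

For (b), note that $\|H\|_{\infty\to\infty}\le2^d$. So $\|A^j\|_{\infty\to\infty}=\tilde O(1)$ for $j\le d$, while
$$\|A_{\ge d+1}\|_{\infty\to\infty}\le N^{d/2}\|A_{\ge d+1}\|_{\rm op}=\tilde O(1).$$
The bounds on entries and rows follow from $G=HGH$ and $\|G\|_{\rm op}\le2$. The last bound follows from $\partial_vT=GV(I-T)$ and the Cauchy–Schwarz inequality.

For (c), let $J,J'$ be disjoint. The entry $(E_J\Xi E_{J'})_{ab}$ vanishes unless $a$ and $b$ agree outside $J\cup J'$. In that case it equals $N^{-|J|-|J'|}\xi_e$, where $e$ agrees with $b$ on $J$ and with $a$ elsewhere. This gives $A_{aa}=\lambda\xi_a$. It also gives $A_{ab}=cN^{-2}(\xi_a+\xi_b)$ on lines, and $A_{ab}=\tilde O(N^{-2})$ always.

Off the diagonal, $H_{ab}$ is $N^{-1}+O(N^{-2})$ on lines and $O(N^{-2})$ elsewhere. Finally, apply (a) and Lemma A1 to $A_{\ge2}$. ∎

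**Lemma A3.** *There is $r_N=\tilde O(N^{-1/2})$ such that the following hold uniformly over positive $x\in\mathcal G$.*

*(a) If all line means of $y=xe^u$ are within $N^{-1/2+\delta}$ of one, then $\|u\|_\infty\le r_N$.*

*(b) Under $\langle\cdot\rangle$, all line means are w.o.p. within $\frac12N^{-1/2+\delta}$ of one. For $t\ge1$, the event $\|u\|_\infty>tr_N$ has probability at most $e^{-t}$.*

*Proof.* (a) The array $u\in R$ solves $HX(e^u-1)=w$, where $w=H(y-1)$ has entries $\tilde O(N^{-1/2})$. The solution is unique, because the left side is the gradient of a strictly convex function on $R$. The equation is equivalent to $u=Gw-T\varphi(u)$. By Lemma A2(b), the right side is a contraction of the ball $\|u\|_\infty\le2\|Gw\|_\infty$ in $R$.

(b) The indicator of a line lies in $R$. Condition on $u$ modulo this indicator. The sum $Y$ of $y$ over the line then has density proportional to $Y^{N-1}e^{-Y}e^{\sum\theta(y_a)}$. The sum in the exponent runs over the line and is bounded. So this density is at most a constant times the gamma density of shape $N$, which proves the first claim.

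The function $-y+\theta(y)$ is concave in $\log y$, so the law of $u$ is log-concave. Borell's lemma [14] states that if a symmetric convex set has log-concave measure $\alpha>\frac12$, then the complement of its dilate by $t\ge1$ has measure at most $\alpha\big((1-\alpha)/\alpha\big)^{(t+1)/2}$. Apply it to $\{\|u\|_\infty\le r_N\}$. ∎

## Appendix B

Here we prove Proposition 4. Formulas containing the constants $c$ hold w.o.p. under $\mu$.

**Step 1: tree sums.** Take a rooted tree of bounded size. Label the root by $a$, and sum the labels of the other vertices over all cells. A *tree sum of weight $j$* is such a sum whose summand is a product of:

- one factor $T_{be}$ for each edge from a parent $b$ to a child $e$;
- $j$ factors $G_{be}$ or $(E_k)_{be}$, where $b,e$ are any vertices;
- a bounded number of factors $x_b$ or $\xi_b$, where the vertex $b$ is not the root.

Summing from the leaves and using Lemma A2(b) shows that a tree sum is $\tilde O(N^{-j})$.

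Differentiation in a unit direction $v\in K$ gains a factor $\tilde O(N^{-1/2})$. For a factor $T$ or $G$, this is Lemma A2. For a factor $x_e$ or $\xi_e$, use $\sum_e|T_{be}v_e|=\tilde O(N^{-1/2})$. By Lemma A1,
$$\text{a tree sum of weight }j\text{ equals }cN^{-j}+\tilde O(N^{-j-1/2}).\tag{16}$$

**Step 2: expansion of the integral.** Integrate by parts in (3) along the $b$-th column of $G$, which lies in $R$. For a polynomial $F(u)$ this gives the Schwinger–Dyson identity
$$\langle u_bF\rangle=\sum_eG_{be}\langle\partial_eF\rangle-\sum_eT_{be}\Big\langle F\,\big(\varphi(u_e)-e^{u_e}\theta'(y_e)\big)\Big\rangle.\tag{17}$$
By Lemma A3(b), we may replace $e^{u_e}\theta'(y_e)$ by $\kappa x_ee^{2u_e}$ at negligible cost. The same lemma controls all Taylor remainders in $u$.

Give order $\frac12$ to each $u_b$, order $1$ to each $G_{be}$, and order $2$ to $\kappa$. Starting from a power of $u_a$, apply (17) repeatedly and expand in $u$. The first term of (17) keeps the order and removes two factors $u$. The second attaches a child to the tree and raises the order by at least $\frac12$.

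Terms of order at least $\frac72$ are $\tilde O(N^{-7/2})$ and are discarded. So the process stops after a bounded number of steps. It leaves tree sums multiplied by powers of $\kappa$, all of integer order. By (16), those of order $3$ add up to $cN^{-3}+\tilde O(N^{-7/2})$. In the same way,
$$\langle e^{u_a}\theta'(y_a)\rangle=\kappa x_a(1+c/N)+\tilde O(N^{-7/2}).\tag{18}$$

The lower orders of $\langle\varphi(u_a)\rangle$ must be computed. Put
$$g_a=G_{aa},\qquad t=Tg,\qquad\alpha_a=\sum_bT_{ab}G_{ab}^2,\qquad\beta_a=\sum_{b,e}T_{ab}T_{ae}G_{be}^2 .$$
At order $1$ we have $\langle u_a\rangle=-t_a/2$. Up to order $2$, identity (17) gives
$$\langle u_au_b^3\rangle=3G_{ab}g_b,\qquad\langle u_au_b^2\rangle=-G_{ab}t_b-\tfrac12t_ag_b-\sum_eT_{ae}G_{be}^2,$$
$$\langle u_a^2\rangle=g_a-\sum_bT_{ab}\Big(\tfrac12\langle u_au_b^2\rangle+\tfrac16\langle u_au_b^3\rangle\Big).$$
Substituting into $\varphi(u)=u^2/2+u^3/6+u^4/24+\dots$ yields
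$$\langle\varphi(u_a)\rangle=\frac{g_a}2+\frac{(g_a-t_a)^2}8-\frac14\sum_bT_{ab}G_{ab}(g_b-t_b)-\frac{\alpha_a}6+\frac{\beta_a}4+cN^{-3}+\tilde O(N^{-7/2}).\tag{19}$$

**Step 3: the terms of order two.** The operator $T$ fixes constants. So Lemma A2(c) and (16) give
$$g_b-t_b=-\lambda(\xi_b-c)+\tilde O(N^{-5/2}).$$
The second term of (19) is therefore $\tilde O(N^{-4})$. By (16), the third is $cN^{-3}+\tilde O(N^{-7/2})$.

Let $\Omega$ be the matrix with entries $G_{be}^2$, so that $\alpha_a=(T\Omega)_{aa}$ and $\beta_a=(T\Omega T^{\mathsf T})_{aa}$. By Lemma A2(c), up to entries $\tilde O(N^{-7/2})$,
$$\Omega=cN^{-1}\sum_kE_k+cN^{-2}I+cN^{-2}\sum_k(\Xi E_k+E_k\Xi)+cN^{-3}\Xi .$$
We evaluate the four parts using $TE_k=E_k=E_kT^{\mathsf T}$.

- The first contributes a constant, since $(E_k)_{aa}=1/N$.
- The second produces $T_{aa}=cx_a/N+\tilde O(N^{-2})$ and the tree sum $\sum_bT_{ab}G_{ab}x_b$, of weight one.
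- The third produces $(E_k\Xi)_{aa}=\xi_a/N$ and the tree sum $(T\Xi E_k)_{aa}$, of weight one.
- The fourth contributes $\tilde O(N^{-4})$.

Thus both $\alpha_a$ and $\beta_a$ have the form $cN^{-2}+cN^{-3}\xi_a+\tilde O(N^{-7/2})$.

Write $\equiv$ for equality modulo $R$, which contains the constants. From (4), (18) and (19),
$$q_a\equiv\tfrac12g_a+\kappa\xi_a+cN^{-3}\xi_a+\tilde O(N^{-7/2}).\tag{20}$$

**Step 4: the determinant.** By Lemmas A1 and A2(a),
$$g_a\equiv-\lambda\xi_a+(A^2)_{aa}-(A^3)_{aa}+\tilde O(N^{-7/2}).\tag{21}$$
Expand $A^j$ into terms $\pm E_{J_0}\Xi E_{J_1}\cdots\Xi E_{J_j}$. By (15), a term vanishes unless consecutive sets are disjoint. If $k\in J_0\cap J_j$, its diagonal is constant along direction $k$, so it lies in $R$. We may therefore assume that cyclically consecutive sets are disjoint.

A diagonal entry is a sum over closed walks whose $i$-th step changes only indices in $J_i$. Each walk has weight $N^{-n}$, where $n=\sum_i|J_i|$. An index belonging to just one set cannot change. For $j=2$ the walk is therefore constant, and
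$$(A^2)_{aa}\equiv cN^{-3}\xi_a^2.$$

For $j=3$, only the indices in $U=J_0\cap J_2$ and $U'=J_1\cap J_3$ can change. The term equals $\pm N^{-n}(MM^{\mathsf T}M)_a$, where $M$ is the slice of $\xi$ through $a$, viewed as an $N^{|U|}\times N^{|U'|}$ matrix. Put $l=|U|+|U'|$. There are four cases.

1. Suppose $n=4$ and $l=2$. These terms have sign $+$ and add up to $2N^{-4}\Lambda_a(\xi)$.
2. Suppose $n=4$ and $l=1$. The term is $N^{-4}\xi_a\sum_b\xi_b^2$, summed over a line. By Lemma A1 it equals $cN^{-3}\xi_a+\tilde O(N^{-7/2})$.
3. In any other term with $U$ or $U'$ empty, $n\ge l+4$. The term is $\tilde O(N^{l-n})=\tilde O(N^{-4})$.
4. In the remaining terms, $n\ge l+3$. The matrix $M$ consists of $N^{l-2}$ planes, so $\|M\|_{\rm op}=\tilde O(N^{(l-1)/2})$. Multiplying by the norms of a row and a column gives $(MM^{\mathsf T}M)_a=\tilde O(N^{l-1/2})$. The term is $\tilde O(N^{-7/2})$.

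Inserting these into (21) and (20) gives
$$q_a\equiv\Big(\kappa-\frac\lambda2\Big)\xi_a+N^{-3}(c\,\xi_a+c\,\xi_a^2)-N^{-4}\Lambda_a(\xi)+\tilde O(N^{-7/2}).$$
Since $\kappa-\lambda/2=O(N^{-3})$, Proposition 4 follows. ∎

## References

[1] V. Cappellini, H.-J. Sommers, W. Bruzda and K. Życzkowski, Random bistochastic matrices, *J. Phys. A* **42** (2009) 365209; arXiv:0711.3345.

[2] R. Sinkhorn, A relationship between arbitrary positive matrices and doubly stochastic matrices, *Ann. Math. Statist.* **35** (1964) 876.

[3] I. Csiszár, I-divergence geometry of probability distributions and minimization problems, *Ann. Probab.* **3** (1975) 146.

[4] N. Linial and Z. Luria, On the vertices of the $d$-dimensional Birkhoff polytope, *Discrete Comput. Geom.* **51** (2014) 161.

[5] N. Linial, Z. Luria and M. Trakhtman, More vertices of the tristochastic polytope, arXiv:2604.09290.

[6] A. Barvinok and M. Rudelson, A quick estimate for the volume of a polyhedron, arXiv:2112.06322.

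[7] S. Chatterjee, P. Diaconis and A. Sly, Properties of uniform doubly stochastic matrices, arXiv:1010.6136.

[8] P. McCullagh, An asymptotic approximation for the permanent of a doubly stochastic matrix, arXiv:1205.5723.

[9] B. Landa, Scaling positive random matrices: concentration and asymptotic convergence, arXiv:2012.06393.

[10] D. Duan, H. Lyu and W. Powell, Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges, arXiv:2604.23461.

[11] Z. Shun and P. McCullagh, Laplace approximation of high dimensional integrals, *J. Roy. Statist. Soc. B* **57** (1995) 749.

[12] B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, *Ars Inveniendi Analytica* (2023); arXiv:2303.14938.

[13] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014, Chapters 4 and 5.

[14] C. Borell, Convex measures on locally convex spaces, *Ark. Mat.* **12** (1974) 239.

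[15] S. Janson, Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs, *Ann. Probab.* **16** (1988) 305.

[16] F. Chung, R. Graham and R. Wilson, Quasi-random graphs, *Combinatorica* **9** (1989) 345.

[17] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.
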